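# SHPOS Revisited: Sharp Sampling Guarantees without Convexity or Weak Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Hamiltonian Particle Optimization Sampling (SHPOS) adds the Stein interaction of SVGD to underdamped Langevin dynamics. Its known 2-Wasserstein bound has a particle error $M^{-1/2}$ and a mini-batch error $(\eta\sigma^2/|B|)^{1/2}$, and it assumes strong convexity, a bounded gradient and a weak interaction. In this paper, we remove these three assumptions and square both errors, without changing the algorithm. For any target with a Lipschitz score and a log-Sobolev inequality, any interaction weight, and any friction above an explicit threshold, we prove the bound $\tilde{\mathcal O}(d/M+\sqrt d\,e^{-\lambda k\eta}+\eta\sqrt d+\eta\sigma^2/|B|)$ under sub-Gaussian gradient noise. If the noise only has bounded variance, the last term is replaced by its square root. A solvable example shows that the orders in $M$, $\eta$ and $|B|$ are optimal up to a logarithm.

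## 1 Introduction

Stein Variational Gradient Descent (SVGD) [Liu and Wang, 2016] approximates a distribution $p^*$ by interacting particles. Zhang *et al.* [2020] combined it with overdamped Langevin dynamics. Li *et al.* [2021] used underdamped dynamics instead and called the method SHPOS. Their main theorem states that, with $M$ particles and step size $\eta$, the law $\mu_{k\eta}$ of a particle after $k$ steps satisfies
$$W_2(\mu_{k\eta},p^*)=\tilde{\mathcal O}\big(M^{-1/2}+e^{-\lambda k\eta}+\eta d^{1/2}+\eta^{1/2}|B|^{-1/2}\sigma\big).\tag{1}$$
It requires the interaction to be dominated by the convexity of the potential. It also requires a strongly convex potential with a bounded gradient, which is impossible on $\mathbb R^d$, where the iterates live.

Later work addresses parts of this problem for other dynamics. Banerjee and Kim [2026] treat overdamped noisy SVGD in continuous time, with any interaction strength and a log-Sobolev target. They obtain the particle error $M^{-1/2}$. The rate $M^{-1}$ was found by Lacker [2023] for mean-field diffusions. Its time-uniform versions in [Lacker and Le Flem, 2023; Arnese and Lacker, 2026] concern overdamped, weakly interacting systems. Paulin and Whalley [2026] prove a first-order mini-batch error for a single kinetic chain with a strongly convex potential.

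However, these results do not apply to SHPOS. Its Stein field acts on the velocity, where it can increase the relative entropy. The field is neither a gradient nor globally Lipschitz. Moreover, all particles share one mini-batch, so their noises are dependent. We make the following contributions.

- We prove that SHPOS is stable for non-convex targets and every interaction weight, under an explicit condition on the friction. The non-convex case was left open by Li *et al.* [2021].
- We improve the particle error to $d/M$ and the mini-batch error to $\eta\log(1/\eta)\sigma^2/|B|$, uniformly in the number of iterations.

| Analysis | Li *et al.* | Banerjee–Kim | Arnese–Lacker | Paulin–Whalley | This paper |
|---|---|---|---|---|---|
| momentum, discrete time | ✓ | × | × | ✓ | ✓ |
| non-convex target | × | ✓ | × | × | ✓ |
| strong interaction | × | ✓ | × | – | ✓ |
| particle error $M^{-1}$ | × | × | ✓ | – | ✓ |
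| mini-batch error $\tilde{\mathcal O}(\eta)$ | × | – | – | ✓ | ✓ |

Table 1: Scope of the closest time-uniform guarantees.

## 2 Preliminaries

The target is $p^*\propto e^{-U}$ on $\mathbb R^d$, and $F=\nabla U$. For a random vector $T$, let $\|T\|=(\mathbb E|T|^2)^{1/2}$ and $\|T\|_\psi=\inf\{t>0:\mathbb Ee^{|T|^2/t^2}\le2\}$. Relative entropy and relative Fisher information are denoted by $\mathrm{KL}$ and $\mathrm I$.

### 2.1 Stein Variational Gradient Descent

Let $K(x)=e^{-|x|^2/h}$ with $h\in(0,\infty]$, and put $\ell=2/h$. Then $|\nabla K|\le\sqrt\ell$ and $\|\nabla^2K\|_{\rm op}\le\ell$. The Stein field of a law $\nu$ is
$$\phi_\nu(x)=\int b(x,y)\,\nu(dy),\qquad b(x,y)=-F(y)K(x-y)+\nabla_yK(x-y).$$
It lies in the vector-valued reproducing kernel Hilbert space $\mathcal H$ of $K$. We have $\sup|\phi_\nu|\le\|\phi_\nu\|_{\mathcal H}$ and $\phi_{p^*}=0$.

For $X=(x_1,\dots,x_N)$, let $\phi_X$ be the field of its empirical measure, and set
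$$G(X)=(F(x_i))_i,\qquad\Phi(X)=(\phi_X(x_i))_i .$$
With $\mathbf K=(K(x_i-x_j)/N)_{ij}\otimes I_d$,
$$0\preceq\mathbf K\preceq I,\qquad|\Phi+\mathbf KG|\le\sqrt{\ell N}.\tag{2}$$

### 2.2 Dynamics-Based Particle Sampling

Given a friction $\gamma$, an inverse mass $u$ and a weight $\beta\ge0$, SHPOS iterates
$$\begin{aligned}x_{i,k+1}&=x_{i,k}+\eta v_{i,k}+\epsilon^x_{i,k},\\ v_{i,k+1}&=(1-\gamma\eta)v_{i,k}-u\eta g_{i,k}+\frac{\eta\beta}M\sum_j\big(\nabla_{x_{j,k}}-g_{j,k}\big)K(x_{i,k}-x_{j,k})+\epsilon^v_{i,k}.\end{aligned}\tag{3}$$
Here $g_{i,k}=|B|^{-1}\sum_{\xi\in B_k}F(x_{i,k},\xi)$. The batch $B_k$ consists of $|B|$ fresh independent draws and is shared by all particles. The $\epsilon_{i,k}$ are the independent Gaussian noises of force-free underdamped Langevin dynamics over time $\eta$.

The change of units $(x,v,\eta,\beta)\mapsto(\gamma x/\sqrt u,\ v/\sqrt u,\ \gamma\eta,\ \beta/u)$ reduces (3) to $\gamma=u=1$. **We use these units from now on.** The exact force is then $a=-G+\beta\Phi$. We write $\pi=p^*\otimes\mathcal N(0,I_d)$ and $\Pi=\pi^{\otimes N}$.

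## 3 Methodology

Our analysis rests on a stability estimate for the perturbed $N$-particle dynamics
$$dX_t=V_t\,dt,\qquad dV_t=\big(-V_t-G(X_t)+\beta\Phi(X_t+r_t')+r_t\big)dt+\sqrt2\,d\mathbf B_t.\tag{4}$$
The errors $r,r'$ are arbitrary progressively measurable processes. We put $Z_t=(X_t,V_t)$ and $q_t^2=|r_t|^2+|r'_t|^2$, and assume $\mathbb E|Z_0|^2+\mathbb E\int_0^tq_\tau^2d\tau<\infty$ for all $t$.

To prove stability, we subtract a truncation of $\beta\Phi(X_t)$ from $V_t$. This moves the Stein field into the position equation, where the identity of Banerjee *et al.* [2024] shows that it dissipates entropy. The friction absorbs the cost of the shift.

To pass to discrete time, let $\mathsf j(\tau)=(1-e^{-\tau},e^{-\tau})^T$ and
$$S=\begin{pmatrix}1&1-e^{-\eta}\\0&e^{-\eta}\end{pmatrix},\qquad J=\int_0^\eta\mathsf j\,d\tau,\qquad\Sigma=2\int_0^\eta\mathsf j\,\mathsf j^Td\tau,$$
acting on each coordinate. The noise $\epsilon_k$ in (3) has covariance $\Sigma$. We call
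$$y_{k+1}=Sy_k+Jf_k+\epsilon_k$$
an *exact chain* if $y_k,f_k$ are adapted and $\epsilon_k$ is independent of the past. After adding independent bridges, an exact chain is the restriction to the grid of $dX=Vdt$, $dV=(-V+f_k)dt+\sqrt2\,d\mathbf B$. We track SHPOS by exact chains that solve (4).

Finally, we use the stability estimate twice. With $N=M$, it shows that the empirical field fluctuates by $M^{-1/2}$, and that one particle carries information $O(1/M)$ about it. The force on one particle, conditioned on that particle, is therefore accurate to order $1/M$. We then apply the estimate to $N\to\infty$ independent copies of a chain driven by this conditional force.

## 4 Theoretical Analysis

This section states the results. All proofs are in the Appendix.

### 4.1 Assumptions

**Assumption 1.** *$F$ is $L$-Lipschitz, and there is $\alpha>0$ such that $2\alpha\,\mathrm{KL}(\nu|p^*)\le\mathrm I(\nu|p^*)$ for all $\nu$.*

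This log-Sobolev inequality holds for strongly convex potentials and for their bounded perturbations.

**Assumption 2** (Friction)**.** *Let $H^2=\frac L\alpha\big(Ld+(1+\beta^2)\ell\big)$ and $\Lambda=L+H\sqrt\ell$. Then $L\le1/4$ and $\beta\sqrt{1+\beta}\,\Lambda\le10^{-4}$.*

In the original units this reads
$$\gamma^2\ge\max\big\{4uL,\ 10^4\beta\sqrt{1+\beta/u}\,\Lambda\big\},$$
with $\beta/u$ in place of $\beta$ inside $H$. It can therefore be met for **every** target in Assumption 1 and **every** $\beta,u,h$. The threshold does not depend on $M$, and it is bounded in $d$ when $h\ge d$.

For comparison, take the standard values $\gamma=2$, $u=1/L$ [Cheng *et al.*, 2018], and read the gradient bound of Li *et al.* as a bound on $(\mathbb E_{p^*}|F|^2)^{1/2}$. Their weak-interaction condition then implies Assumption 2 up to a numerical factor.

**Assumption 3** (Gradient Noise)**.** *For all $x$, $\mathbb EF(x,\xi)=F(x)$, and one of the following holds:*

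- *(a) $\|F(x,\xi)-F(x)\|\le\sigma$ for all $x$;*
- *(b) $\|F(x,\xi)-F(x)\|_\psi\le2\sigma$ for all $x$.*

No continuity of $F(\cdot,\xi)$ is needed. Case (b) includes bounded noise, as in Bayesian logistic regression.

We write $\lesssim$ for an inequality up to a factor $C$. The constants $C$, $1/\lambda$ and $1/\eta_0$ are bounded by universal polynomials in $1/\alpha$. In particular, they do not depend on $d,M,N,k,\beta,h,\sigma$. The rate $\lambda\in(0,1]$ may decrease from line to line, and we always take $\eta\le\eta_0\le1/e$.

### 4.2 Main Theorems

The first theorem bounds the error of the whole system by a quantity that does not grow with $N$.

**Theorem 1** (Stability of the Particle Dynamics)**.** *Under Assumptions 1 and 2, let $Z_t$ solve (4), and put $w(t)=W_2(\mathrm{Law}\,Z_t,\Pi)$. Then*
$$w(t)^2+\mathbf 1_{t\ge1}\mathrm{KL}(\mathrm{Law}\,Z_t|\Pi)\lesssim e^{-\lambda t}w(0)^2+d+\int_0^te^{-\lambda(t-\tau)}\mathbb Eq_\tau^2\,d\tau.$$

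The second theorem is its discrete counterpart. Given $D\ge\sqrt d$, put $\delta_k=De^{-\lambda k\eta}+\eta\sqrt d$.

**Theorem 2** (Time Discretization Error)**.** *Under Assumptions 1 and 2, let $z_k=(x_k,v_k)\in\mathbb R^{2dN}$ be $\mathcal F_k$-adapted, with*
$$z_{k+1}=Sz_k+Ja(x_k)+\epsilon_k+\eta p_k+\sqrt\eta\,m_k.$$
*Suppose that $\epsilon_k,p_k,m_k$ are $\mathcal F_{k+1}$-measurable, $\epsilon_k\sim\mathcal N(0,\Sigma)$ is independent of $\mathcal F_k$, and $\mathbb E[m_k|\mathcal F_k]=0$. Put $w_k=W_2(\mathrm{Law}\,z_k,\Pi)$ and let $\theta\ge0$. If $w_0\le\sqrt ND$ and $\|p_k\|+\|m_k\|\lesssim\sqrt N(\theta+\delta_k)+\eta w_k$ for all $k$, then*
$$w_k\lesssim\sqrt d+\sqrt N(\theta+\delta_k).$$

Theorem 2 already gives (1) under our assumptions. Our main theorem sharpens it.

**Theorem 3** (The Overall Bound)**.** *Under Assumptions 1 and 2, run (3) from i.i.d. states with a law $\nu_{\rm in}$ of finite second moment. Put $D=\sqrt d+W_2(\nu_{\rm in},\pi)$. For all $M\ge1$, $k\ge0$ and $\eta\le\eta_0$, Assumption 3(a) gives*
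$$W_2(\mu_{k\eta},p^*)\lesssim\min\Big\{\frac dM,\sqrt{\frac dM}\Big\}+De^{-\lambda k\eta}+\eta\sqrt d+\sigma\sqrt{\frac\eta{|B|}},\tag{5}$$
*and Assumption 3(b) gives*
$$W_2(\mu_{k\eta},p^*)\lesssim\frac dM+De^{-\lambda k\eta}+\eta\sqrt d+\frac{\eta\sigma^2}{|B|}\log\frac1\eta.\tag{6}$$
*With full gradients, the last term vanishes.*

For a fixed target and batch size, (1) reaches accuracy $\varepsilon$ with $\tilde{\mathcal O}(\varepsilon^{-2})$ particles and as many iterations. Bound (6) needs $\tilde{\mathcal O}(\varepsilon^{-1})$ of each. The number of kernel evaluations thus falls from $\tilde{\mathcal O}(\varepsilon^{-6})$ to $\tilde{\mathcal O}(\varepsilon^{-3})$.

## 5 A Solvable Example

Take $U=L|x|^2/2$, $h=\infty$ and $F(x,\xi)=Lx+\xi e_1$ with $\xi\sim\mathcal N(0,\sigma^2)$. Fix $L$ and $\beta>0$ satisfying Assumption 2. An orthogonal change of the particle index splits (3) into scalar chains
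$$x^+=x+\eta v+\epsilon^x,\qquad v^+=(1-\eta)v-\eta cx+\eta\zeta+\epsilon^v,\qquad\zeta\sim\mathcal N(0,\tau^2).$$
The mode $M^{-1/2}\sum_ix_i$ has $c=(1+\beta)L$, and the other modes have $c=L$. The first coordinate of that mode has $\tau^2=M(1+\beta)^2\sigma^2/|B|$, and $\tau=0$ elsewhere.

The stationary moments $P=\mathbb Ex^2$, $Q=\mathbb Exv$, $R=\mathbb Ev^2$ solve
$$\begin{aligned}0&=2\eta Q+\eta^2R+\Sigma_{11},\\ \eta cP&=\eta(1-\eta)R-(\eta+\eta^2c)Q+\Sigma_{12},\\(2\eta-\eta^2)R&=\eta^2c^2P-2\eta c(1-\eta)Q+\eta^2\tau^2+\Sigma_{22}.\end{aligned}$$
Hence $P=1/c+\eta+\eta\tau^2/(2c)+O(\eta^2(1+\tau^2))$. As $k\to\infty$, $\mu_{k\eta}$ therefore tends to a centered Gaussian with independent coordinates and variances
$$\frac1L-\frac{\beta}{(1+\beta)LM}+\Big(\eta+\mathbf 1_{l=1}\frac{(1+\beta)\eta\sigma^2}{2L|B|}\Big)(1+O(\eta)),\qquad l=1,\dots,d.$$
Each of the errors $\sqrt d/M$, $\eta\sqrt d$ and $\eta\sigma^2/|B|\le1$ is attained when the other two are negligible. Since each iterate depends continuously on $1/h$, the same obstruction applies to any bound that is uniform over large finite $h$.

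## 6 Conclusion

We have shown that SHPOS has particle error of order $1/M$ and mini-batch error of order $\eta\log(1/\eta)$, for non-convex targets and any interaction weight. Some questions remain. The dimension factor in the particle error lies between $\sqrt d$ and $d$, and the logarithm may be removable. We have not optimized the friction threshold or the power of $\alpha$ in $\lambda$, so we claim no improvement in the value of $\lambda$.

## References

[Arnese and Lacker, 2026] M. Arnese and D. Lacker. Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988.

[Banerjee *et al.*, 2024] S. Banerjee, K. Balasubramanian, and P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469.

[Banerjee and Kim, 2026] S. Banerjee and D. Kim. Quantitative target convergence and uniform-in-time propagation of chaos for Langevin-regularized SVGD. arXiv:2608.28827.

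[Bobkov and Götze, 1999] S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 163.

[Cheng *et al.*, 2018] X. Cheng, N. Chatterji, P. Bartlett, and M. Jordan. Underdamped Langevin MCMC: A non-asymptotic analysis. In *COLT*.

[Djellout *et al.*, 2004] H. Djellout, A. Guillin, and L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Ann. Probab.*, 32.

[Föllmer, 1986] H. Föllmer. Time reversal on Wiener space. In *Lecture Notes in Math.*, 1158.

[Guillin and Wang, 2012] A. Guillin and F.-Y. Wang. Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *J. Differential Equations*, 253.

[Hérau, 2007] F. Hérau. Short and long time behavior of the Fokker–Planck equation in a confining potential and applications. *J. Funct. Anal.*, 244.

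[Lacker, 2023] D. Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Probab. Math. Phys.*, 4.

[Lacker and Le Flem, 2023] D. Lacker and L. Le Flem. Sharp uniform-in-time propagation of chaos. *Probab. Theory Related Fields*, 187.

[Li *et al.*, 2021] Z. Li, C. Zhang, H. Qian, X. Du, and L. Peng. SHPOS: A theoretical guaranteed accelerated particle optimization sampling method. In *IJCAI*.

[Liu and Wang, 2016] Q. Liu and D. Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. In *NeurIPS*.

[Otto and Villani, 2000] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173.

[Paulin and Whalley, 2026] D. Paulin and P. A. Whalley. Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities. arXiv:2604.24632.

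[Pinelis, 1994] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22.

[Villani, 2009] C. Villani. Hypocoercivity. *Mem. Amer. Math. Soc.*, 202.

[Zhang *et al.*, 2020] J. Zhang, R. Zhang, L. Carin, and C. Chen. Stochastic particle-optimization sampling and the non-asymptotic convergence theory. In *AISTATS*.

## Appendix

### A Estimates on the Potential and the Stein Field

Put $n=dN$, $\mathrm{KL}(\nu)=\mathrm{KL}(\nu|\Pi)$ and $\mathrm I(\nu)=\mathrm I(\nu|\Pi)$. Assumption 1 forces $\alpha\le L$. Hence $\beta\lesssim1$, $\beta\ell\le1$ and $H^2\ge\max\{Ld,\ell\}$. The measure $\Pi$ satisfies the log-Sobolev and Poincaré inequalities with constant $\alpha$. It also satisfies Talagrand's inequality $W_2^2(\nu,\Pi)\le2\mathrm{KL}(\nu)/\alpha$ [Otto and Villani, 2000].

Let $\nu_x=\mathcal N(x,I/L)$. These laws have equal differential entropy, and $|\int U\,d\nu_x-U(x)|\le d/2$. Since $\mathrm{KL}(\nu_y|p^*)\ge0$, for all $x,y$ we have
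$$U(x)-U(y)-d\le\mathrm{KL}(\nu_x|p^*)\le\frac{\mathrm I(\nu_x|p^*)}{2\alpha}\le\frac{|F(x)|^2+4Ld}\alpha.$$
We may thus normalize $\inf U=0$. Together with smoothness and integration by parts, this gives
$$\alpha U\le|F|^2+5Ld,\qquad|F|^2\le2LU,\qquad\mathbb E_{p^*}|F|^2\le Ld.\tag{7}$$

Write $\bar G=|G|/\sqrt N$. Let $\chi\in[0,1]$ be a smooth function of $\bar G$ with $|\chi'|\le1/H$, equal to $1$ for $\bar G\le52H$ and to $0$ for $\bar G\ge104H$. Define
$$A=\beta\chi\Phi,\quad\mathcal D=\beta\chi N\|\phi_X\|_{\mathcal H}^2,\quad\Xi=(|G|-26H\sqrt N)_+,\quad\Psi=\beta\sqrt N\sup|\phi_X|,$$
and put $\vartheta=210\beta\Lambda$. Assumption 2 gives $\vartheta\sqrt{1+\beta}<1/20$. We call a function $f(X)\ge0$ *admissible* if $\mathbb E_\nu f^2\lesssim d+W_2^2(\nu,\Pi)$ for all $\nu$.

**Lemma 1.** *The functions $\Xi$ and $\Psi$ are admissible, and $|A|\le\Psi$. Moreover, with derivatives taken almost everywhere,*
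$$\|\nabla A\|_{\rm op}\le\vartheta,\qquad\|\nabla A\|_{\rm HS}^2\le2\vartheta\mathcal D+Cd,\qquad|A|^2\le\beta\mathcal D,\tag{8}$$
$$G\cdot A-\operatorname{div}A\le-\mathcal D+Cd,\qquad|\beta\Phi-A|\le8\beta(\Xi-H\sqrt N)_+.\tag{9}$$

*Proof.* The bounds on $|A|$ are immediate. The Jacobian of $\Phi$ is
$$\operatorname{diag}(\nabla\phi_X(x_i))+N^{-1}(\nabla_yb(x_i,x_j))_{ij}.$$
The two parts have operator norms at most $\bar G\sqrt\ell+\ell$ and $L+\bar G\sqrt\ell+\ell$. The Hilbert–Schmidt norm of the second part is at most $\sqrt d$ times the latter bound.

The functions $\partial_lK(x-\cdot)$ are orthogonal in the kernel space and have squared norm $\ell$. Bessel's inequality therefore gives $\|\nabla\phi_X\|_{\rm HS}^2\le\ell\|\phi_X\|_{\mathcal H}^2$. By (2), $|\Phi||\nabla\chi|\le105L$. These bounds prove (8).

The reproducing property gives $\langle\phi,b(\cdot,y)\rangle_{\mathcal H}=(\operatorname{div}\phi-F\cdot\phi)(y)$. Hence, as in [Banerjee *et al.*, 2024],
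$$\operatorname{div}\Phi-G\cdot\Phi=N\|\phi_X\|_{\mathcal H}^2-\frac1N\sum_i\Delta U(x_i)-d\ell.$$
This proves the first part of (9). Where $\chi\ne1$, we have $\Xi\ge26H\sqrt N$ and $|\Phi|\le2|G|\le4\Xi$, which proves the second part.

By (7) and the Poincaré inequality, $\mathbb E_\Pi(|G|-H\sqrt N)_+^2\lesssim1$. Since $\Xi$ is $L$-Lipschitz, it is admissible. For $\Psi$, couple $X$ optimally with $X'\sim(p^*)^{\otimes N}$, and put $t=|X-X'|/\sqrt N$. Since $0\le K\le1$,
$$\sup|\phi_X-\phi_{X'}|\le(L+\ell)t+\bar G(X')\min\{\sqrt\ell\,t,1\}\le2\Lambda t+(\bar G(X')-H)_+.$$
Finally, $\phi_{p^*}=0$ gives $N\mathbb E\|\phi_{X'}\|_{\mathcal H}^2=\mathbb E_{p^*}|F|^2+d\ell$. So $\Psi$ is admissible. ∎

### B Proof of Theorem 1

We may assume that $U$ is smooth, with bounded derivatives of every order at least two. Indeed, Gaussian mollification changes $U$ and $F$ by uniformly small amounts. The change of force is absorbed into $r$, and the log-Sobolev constants converge by the Holley–Stroock principle. We use the second condition in Assumption 2 only through the strict inequality $\vartheta\sqrt{1+\beta}<1/20$, which survives.

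**Lemma 2** (Controlled Langevin Dynamics)**.** *Let $dX=Vdt$ and $dV=(-V-G(X)+c_t)dt+\sqrt2\,d\mathbf B$, with $c$ progressively measurable. Then*
$$\mathrm{KL}(\mathrm{Law}\,Z_1)\lesssim w(0)^2+\int_0^1\mathbb E|c|^2,\qquad w(t)^2\lesssim e^{-\lambda t}w(0)^2+\int_0^t\mathbb E|c|^2.\tag{10}$$

*Proof.* The first bound uses the coupling of Guillin and Wang [2012]. Couple $Z_0$ optimally with $\bar Z_0\sim\Pi$. Let $o$ be the cubic polynomial with $(o,\dot o)=\bar Z_0-Z_0$ at time $0$ and $(o,\dot o)=0$ at time $1$. Then $Z+(o,\dot o)$ starts from $\Pi$ and ends at $Z_1$. Its control is $c+\ddot o+\dot o+G(X+o)-G(X)$. Girsanov's theorem and data processing give the bound.

For the second bound, let $P_t$ be the uncontrolled semigroup. We use the time-weighted functional of Hérau [2007] and Villani [2009]. Put $(\mathsf u_x,\mathsf u_v)=\nabla\log(d\nu P_t/d\Pi)$ and
$$\mathcal Q(t)=\mathbb E_{\nu P_t}\big[t^3|\mathsf u_x|^2+4t^2\mathsf u_x\cdot\mathsf u_v+5t|\mathsf u_v|^2\big].$$
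The form is positive definite for $t>0$, so the second-derivative terms in $\mathcal Q'$ are nonpositive. Thus
$$\begin{aligned}\mathcal Q'\le\mathbb E\big[&3t^2|\mathsf u_x|^2+8t\,\mathsf u_x\cdot\mathsf u_v+5|\mathsf u_v|^2+2(t^3\mathsf u_x+2t^2\mathsf u_v)\cdot\nabla G\,\mathsf u_v\\&-2(2t^2\mathsf u_x+5t\mathsf u_v)\cdot(\mathsf u_x+\mathsf u_v)\big].\end{aligned}$$
The coefficient of $|\mathsf u_x|^2$ is $-t^2$ and the cross terms are $O(t)$. Hence $\mathcal Q'\lesssim\mathbb E|\mathsf u_v|^2=-\frac d{dt}\mathrm{KL}(\nu P_t)$ on $[0,1]$, and
$$\mathrm I(\nu P_1)\lesssim\mathrm{KL}(\nu)-\mathrm{KL}(\nu P_1).$$
This extends from smooth densities by approximation. The log-Sobolev inequality then gives $\mathrm{KL}(\nu P_2)\le(1-2\lambda)\mathrm{KL}(\nu)$.

Let $(\nu^\tau)_{\tau\in[0,1]}$ be the $W_2$-geodesic from $\nu$ to $\mu$, of length $\varpi$. By synchronous coupling, $\tau\mapsto\nu^\tau P_2$ is $C\varpi$-Lipschitz. Also,
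$$\mathrm I(\nu^\tau P_2)\lesssim\mathrm{KL}(\nu^\tau P_1)\lesssim W_2^2(\nu^\tau,\Pi)\lesssim\mathrm{KL}(\nu)+\varpi^2.$$
The HWI inequality [Otto and Villani, 2000] states that $\mathrm{KL}(\mu')-\mathrm{KL}(\mu'')\le\sqrt{\mathrm I(\mu')}\,W_2(\mu',\mu'')+\frac L2W_2^2(\mu',\mu'')$. Summing it over finer and finer partitions of the curve gives
$$\mathrm{KL}(\mu P_2)\le\mathrm{KL}(\nu P_2)+C\varpi\sqrt{\mathrm{KL}(\nu)+\varpi^2}\le(1-\lambda)\mathrm{KL}(\nu)+C\varpi^2.$$

Apply this with $\mu=\mathrm{Law}\,Z_{2j}$ and $\nu=\nu_j:=(\mathrm{Law}\,Z_{2j-2})P_2$. Then $\mu P_2=\nu_{j+1}$, and synchronous coupling gives $\varpi^2\lesssim\int_{2j-2}^{2j}\mathbb E|c|^2$. Also $\mathrm{KL}(\nu_1)\lesssim w(0)^2$. Iteration and Talagrand's inequality prove the bound at even times. Synchronous coupling covers the times in between. ∎

**Lemma 3** (Confinement)**.** *Solutions of (4) satisfy*
$$\mathbb E\,\Xi(X_t)^2\lesssim e^{-\lambda t}w(0)^2+1+\int_0^te^{-\lambda(t-\tau)}\mathbb Eq_\tau^2d\tau.$$

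*Proof.* By (2), $dV=(-V+f)dt+\sqrt2\,d\mathbf B$ with $f=-\mathbf PG(X)+f^0$, where $I\preceq\mathbf P\preceq(1+\beta)I$ and $|f^0|^2\le2\beta^2\ell N+Cq^2$. Let
$$\mathcal E=\sum_iU(X_i+V_i)+\tfrac L2|V|^2.$$
By Itô's formula, its drift is at most
$$G\cdot f+2L|V||f|-L|V|^2+2Ln\le G\cdot f+2L|f|^2-\tfrac L2|V|^2+2Ln.$$
We have $|f|^2\le\frac54(1+\beta)G\cdot\mathbf PG+5|f^0|^2$ and $2L(1+\beta)\le\frac35$. So the drift is at most
$$-\tfrac18|G|^2-\tfrac L2|V|^2+5|f^0|^2+2Ln.$$
By (7), $\alpha\mathcal E\le2|G|^2+L|V|^2+5Ln$ and $|G|^2\le4L\mathcal E$. Hence the drift is at most $-\frac\alpha{16}(\mathcal E-\mathcal E_*)+Cq^2$, where $\mathcal E_*=160NH^2/L$. The quadratic variation of $\mathcal E$ has rate at most $C\mathcal E$.

Let $\varphi(t)=(\sqrt t-\sqrt{\mathcal E_*})_+^2$. Then $0\le\varphi'\le1$, $0\le\varphi''(t)\le1/(2t)$ and $(t-\mathcal E_*)\varphi'(t)\ge\varphi(t)$. Therefore
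$$\tfrac d{dt}\mathbb E\varphi(\mathcal E)\le-\tfrac\alpha{16}\mathbb E\varphi(\mathcal E)+C+C\mathbb Eq_t^2.$$
The function $\sqrt{\mathcal E}$ is $C$-Lipschitz, and $\mathbb E_\Pi\mathcal E\le8Ln/\alpha\le\mathcal E_*$. The Poincaré inequality thus gives $\mathbb E\varphi(\mathcal E(Z_0))\lesssim1+w(0)^2$. We conclude because $\Xi^2\le4L\varphi(\mathcal E)$. ∎

**The shifted velocity.** Write the force in (4) as $-G+A+\bar r$. By (8) and (9),
$$|\bar r_t|\lesssim q_t+\Xi(X_t).\tag{11}$$
Put $W=V-A(X)$. Then
$$dX=(W+A)dt,\qquad dW=(-W-G+c)dt+\sqrt2\,d\mathbf B,\qquad c=\bar r-\nabla A\,V.$$
Let $\mathsf e(t)=\mathrm{KL}(\mathrm{Law}(X_t,W_t))$. Let $\mathcal J(t)$ be the entropy of $\mathrm{Law}(X_t,W_t)$ relative to $\mathrm{Law}(X_t)\otimes\mathcal N(0,I)$. We claim that, for $t<t'$,
$$\mathsf e(t')+\int_t^{t'}\mathcal J\le\mathsf e(t)+\int_t^{t'}\mathbb E\big[G\cdot A-\operatorname{div}A+\tfrac12|c|^2\big].\tag{12}$$

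To see this without regularity of $c$, keep the processes $c,\mathbf B$ fixed and alternate two steps on a fine mesh.

1. Freeze $X$ and solve $dW=(-W+c)dt+\sqrt2\,d\mathbf B$. For such a process, the entropy relative to $\mathcal N(0,I)$ increases by at most $\frac12\int(\mathbb E|c|^2-\mathrm I)$, where $\mathrm I$ is its Fisher information relative to $\mathcal N(0,I)$ [Föllmer, 1986]. Apply this conditionally on $X$. The Gaussian log-Sobolev inequality bounds the averaged $\mathrm I$ below by $2\mathcal J$.
2. Follow the flow of $(W+A(X),-G(X))$. By Liouville's formula, the entropy changes at rate $\mathbb E[G\cdot A-\operatorname{div}A]$.

The coefficients are Lipschitz, so the splitting converges in $L^2$. Lower semicontinuity of relative entropy and Fatou's lemma give (12).

By the conditional Talagrand inequality, at each time there is a standard Gaussian $\Gamma$, independent of $X$, with $\mathbb E|W-\Gamma|^2\le2\mathcal J$. Writing $V=\Gamma+(W-\Gamma)+A$ and using (8), we get
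$$\mathbb E|\nabla A\,V|^2\le3\mathbb E\|\nabla A\|_{\rm HS}^2+3\vartheta^2(2\mathcal J+\beta\mathbb E\mathcal D)\le\tfrac12\mathbb E\mathcal D+\tfrac12\mathcal J+Cd.$$
Put $\mathsf r(t)=d+\mathbb E|\bar r_t|^2$. Then (9) and (12) yield
$$\mathsf e(t')+\frac12\int_t^{t'}\mathbb E\mathcal D\le\mathsf e(t)+C\int_t^{t'}\mathsf r.\tag{13}$$

**Contraction.** The shift preserves Lebesgue measure, so $\mathsf e=\mathrm{KL}(\mathrm{Law}\,Z)-\mathbb E[V\cdot A]+\frac12\mathbb E|A|^2$. The variational formula for entropy gives $-\mathbb E[V\cdot A]\le\mathrm{KL}(\mathrm{Law}\,Z)+\frac12\mathbb E|A|^2$. Since $|A|$ is admissible and depends only on $X$, Talagrand's inequality gives
$$\mathsf e(t)\lesssim\mathrm{KL}(\mathrm{Law}\,Z_t)+d,\qquad w(t)^2\lesssim\mathsf e(t)+d.\tag{14}$$

Apply Lemma 2 with the control $A+\bar r$, and recall that $|A|^2\le\beta\mathcal D$. For $t\ge1$, the entropy $\mathsf e(t)$ is finite, and for $T\ge1$,
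$$\mathsf e(t+T)\le C_1e^{-\lambda T}\mathsf e(t)+C_1\int_t^{t+T}(\mathbb E\mathcal D+\mathsf r).$$
Choose $T\lesssim1$ with $C_1e^{-\lambda T}\le\frac12$, and add $2C_1$ times (13). This gives
$$(1+2C_1)\,\mathsf e(t+T)\le(\tfrac12+2C_1)\,\mathsf e(t)+C\int_t^{t+T}\mathsf r.$$
Iterating, and using (13) inside each window, we obtain
$$\mathsf e(t)\lesssim e^{-\lambda t}\mathsf e(1)+\int_1^te^{-\lambda(t-\tau)}\mathsf r(\tau)\,d\tau.$$

By Lemma 1, $\mathbb E|A|^2\le2w^2+Cd$. On $[0,1]$, synchronous coupling and Gronwall's lemma therefore give $w^2\lesssim w(0)^2+\int_0^1\mathsf r$, where the integral may be stopped at the current time. By (10) and (14), the same quantity bounds $\mathsf e(1)$. Now (11), (14) and Lemma 3 prove the bound on $w(t)$. The first part of (10), applied on $[t-1,t]$, proves the entropy bound. ∎

Theorem 1 allows arbitrary adapted errors, so it also implies concentration. We use the change of measure of Djellout *et al.* [2004].

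**Lemma 4** (Concentration)**.** *Let $\bar Z_0\sim\Pi$ be optimally coupled with $Z_0$ at time $0$, and put*
$$R_t=e^{-\lambda t}|Z_0-\bar Z_0|^2+\int_0^te^{-\lambda(t-\tau)}q_\tau^2d\tau.$$
*For each admissible $f$ and each $t$, there is a random $T\ge0$ with $\mathbb P(T>x)\le e^{-x}$ such that $f(X_t)^2\lesssim d+R_t+T$.*

*Proof.* Let $E$ be an event of positive probability determined by time $t$. Put $\mathbb Q=\mathbb P(\cdot|E)$ and $\kappa=\log(1/\mathbb P(E))$. Under $\mathbb Q$, $\mathbf B$ is a Brownian motion with a drift $o$ satisfying $\mathbb E_{\mathbb Q}\int|o|^2\le2\kappa$. Also $W_2^2(\mathrm{Law}_{\mathbb Q}\bar Z_0,\Pi)\le2\kappa/\alpha$. Theorem 1, with $r+\sqrt2\,o$ in place of $r$, gives
$$\mathbb E_{\mathbb Q}f(X_t)^2\le C(d+\mathbb E_{\mathbb Q}R_t+\kappa).$$
For $E=\{f(X_t)^2>C(d+R_t+x)\}$, this forces $\kappa\ge x$. ∎

### C Proof of Theorem 2

Let $y$ be the exact chain with $y_0=z_0$ and force $a(x_k)+\Delta_k^x$, where $\Delta=z-y$. Then
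$$\Delta_{k+1}=\tilde S\Delta_k+\eta p_k+\sqrt\eta\,m_k,\qquad\tilde S=S-J\,(1\ \ 0)=I+\eta\begin{pmatrix}0&1\\-1&-1\end{pmatrix}+O(\eta^2).$$
For small $\eta$ we have $\|\tilde S^j\|_{\rm op}\lesssim e^{-j\eta/4}$. The Cauchy–Schwarz inequality and the orthogonality of the $m_j$ give
$$\|\Delta_k\|^2\lesssim\eta\sum_{j<k}e^{-(k-j)\eta/4}\big(\|p_j\|^2+\|m_j\|^2\big).\tag{15}$$

On step $k$, the interpolation $(X_t,V_t)$ of $y$ solves (4) with $r'_t=x_k-X_t$ and $r_t=G(X_t)-G(x_k)+\Delta_k^x$. By (2) and (7), $\|v_k\|+\|a(x_k)\|\lesssim w_k+\sqrt n$. Hence
$$\|q_t\|\lesssim\|\Delta_k\|+\|X_t-y_k^x\|\lesssim\|\Delta_k\|+\eta(w_k+\sqrt n).$$
Theorem 1 and (15) now give, for a rate $\lambda_1$ with $1/\lambda_1\lesssim1$,
$$w_k^2\le C\big(d+N(\theta+\delta_k)^2\big)+C\eta^3\sum_{j<k}e^{-\lambda_1(k-j)\eta}w_j^2.$$
Take the rate in $\delta_k$ to be at most $\lambda_1/4$. For small $\eta_0$, induction bounds $w_k^2$ by twice the first term. This proves the theorem. It also gives
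$$\|\Delta_k\|+\|q_t\|\lesssim\sqrt N(\theta+\delta_k),\qquad k\eta\le t<(k+1)\eta.\tag{16}$$
∎

### D Proof of Theorem 3

We use three known facts, each with a universal constant.

- **(F1)** A Euclidean martingale whose increments have conditional $\psi$-norms at most $\tau_j$ has $\psi$-norm $\lesssim(\sum_j\tau_j^2)^{1/2}$ [Pinelis, 1994].
- **(F2)** If $\|T\|_\psi\le\tau$ under $\mathbb P$, then $|\mathbb E_{\mathbb Q}T-\mathbb E_{\mathbb P}T|^2\lesssim\tau^2\mathrm{KL}(\mathbb Q|\mathbb P)$ [Bobkov and Götze, 1999].
- **(F3)** If $T$ is centered and independent of a standard Gaussian $\Gamma$, then $W_2(\mathrm{Law}(T+\Gamma),\mathrm{Law}\,\Gamma)\lesssim(\mathbb E|T|^4)^{1/2}$ [Paulin and Whalley, 2026, Theorem 2.1].

Put $\sigma_B=\sigma/\sqrt{|B|}$ and $s=\sqrt\eta\,\sigma_B$. We treat both cases of Assumption 3 together, with
$$\text{(a)}\ \ \rho^2=\frac dM,\quad\omega_k=\delta_k+s;\qquad\quad\text{(b)}\ \ \rho^2=\frac dM+s^2\log\frac1\eta,\quad\omega_k=\delta_k+s^2.$$

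**Step 1: a first bound.** Iteration (3) can be written as
$$z_{k+1}=Sz_k+J(a(x_k)+\zeta_k)+\epsilon_k+\eta p_k,\qquad\zeta_k=-(I+\beta\mathbf K)(g_k-G(x_k)),$$
where $|p_k|\lesssim\eta(|v_k|+|a(x_k)|+|\zeta_k|)$. Given the past, $\zeta_k$ is centered and has $L^2$ norm $\lesssim\sqrt M\sigma_B$. In case (b), Jensen's inequality and (F1) give the same bound in $\psi$-norm. They also give the bound $C\sigma_B$ for the first block $\zeta_{1,k}$.

Theorem 2, with $m_k=J\zeta_k/\sqrt\eta$ and $\theta=s$, gives
$$w_k\lesssim\sqrt d+\sqrt M(s+\delta_k).\tag{17}$$
By exchangeability, $W_2(\mu_{k\eta},p^*)\le w_k/\sqrt M$. This proves the theorem when $\rho\ge1$. From now on $\rho<1$, so $M\ge2$, and we must prove the bound $C(\rho^2+\omega_k)$.

**Step 2: entropy and concentration.** In case (a), take $y$ and $\Delta$ from Appendix C, and put $\zeta^\circ=0$. In case (b), put $\zeta^\circ=\zeta$, define $\Delta_0=0$ and $\Delta_{k+1}=\tilde S\Delta_k+\eta p_k$, and let $y=z-\Delta$. In both cases, (15)–(17) and $\eta\sigma_B\le\eta+s^2$ give
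$$y_{k+1}=Sy_k+J\big(a(x_k)+\Delta_k^x+\zeta_k^\circ\big)+\epsilon_k,\qquad\|\Delta_k\|\lesssim\sqrt M\omega_k.\tag{18}$$
These constructions preserve exchangeability. We claim that
$$\mathrm{KL}(\mathrm{Law}\,y_k)\lesssim M(\rho^2+\omega_k^2)\qquad\text{if }k\eta\ge1,\tag{19}$$
and that, for each $k$ and each admissible $f$, there are $T_1,T_2\ge0$ with
$$f(y_k^x)\le\sqrt M(T_1+T_2),\qquad\|T_1\|_\psi\lesssim\rho,\qquad\|T_2\|\lesssim\omega_k.\tag{20}$$
In case (a), this follows from (16), Theorem 1 and Lemma 4.

In case (b), the force $\zeta_j$ is not small, so we spread it over later steps. Fix $k$, and let $n_j=\min\{k-j,\lceil1/\eta\rceil\}$ for $j<k$. There are weights $c_{j,l}$, $0\le l<n_j$, with
$$\sum_lc_{j,l}=\sum_lc_{j,l}e^{l\eta}=1,\qquad|c_{j,l}|\le6/n_j.$$
This is trivial for $n_j=1$. Otherwise let $n'=\lfloor n_j/2\rfloor$, and let $E\in[1,e^{n'\eta}]$ be the average of $e^{l\eta}$ over $0\le l<n'$. Put
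$$t=\frac{E-1}{E(e^{n'\eta}-1)}\in[0,1].$$
Give weight $(1+t)/n'$ to the first $n'$ indices, $-t/n'$ to the next $n'$, and zero to any remaining index.

Since $S$ has the distinct eigenvalues $1$ and $e^{-\eta}$, we have $\sum_lc_{j,l}S^{-l}=I$. Let $\hat y$ be the exact chain obtained from (18) by replacing $\zeta_i$ with
$$\hat\zeta_i=\sum_{j\le i<j+n_j}c_{j,i-j}\zeta_j.$$
Each $\zeta_j$ has the same effect on both chains from time $j+n_j$ onward. Hence $\hat y_k=y_k$. Also, $y_i-\hat y_i$ is a combination of at most $\lceil1/\eta\rceil$ of the $\zeta_j$, with coefficients of size $O(\eta)$. By (F1), for $i<k$,
$$\|\hat\zeta_i\|_\psi^2+\|y_i-\hat y_i\|_\psi^2\lesssim M\sigma_B^2\Big(\eta+\frac1{k-i}\Big).$$

On step $i$, the interpolation of $\hat y$ solves (4) with
$$q_t\lesssim\big(|\hat\zeta_i|+|y_i-\hat y_i|\big)+\big(|\Delta_i|+|\hat X_t-\hat y_i^x|\big).$$
As in Appendix C, the second bracket has $L^2$ norm $\lesssim\sqrt M\omega_i$. The first bracket contributes to $R_{k\eta}$ a term $R'$ with
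$$\|\sqrt{R'}\|_\psi^2\lesssim Ms^2\sum_{i<k}e^{-\lambda(k-i)\eta}\Big(\eta+\frac1{k-i}\Big)\lesssim Ms^2\log\frac1\eta.$$
Theorem 1 and Lemma 4 now give (19) and (20).

**Step 3: the conditional force.** Fix $k$. Write $y_k=(Y_1,\dots,Y_M)$, with positions $X=(X_i)$, and let $\nu_k=\mathrm{Law}\,X_1$. Let $f_k$ be the first block of $a(x_k)+\Delta_k^x$, and put $\bar f_k(Y_1)=\mathbb E[f_k|Y_1]$. We show that
$$\|f_k-\bar f_k(Y_1)\|\lesssim\rho+\omega_k,\qquad\|\bar f_k(Y_1)+F(X_1)-\beta\phi_{\nu_k}(X_1)\|\lesssim\rho^2+\omega_k.\tag{21}$$

By (8) and (9),
$$|a(x_k)-a(X)|\lesssim|\Delta_k|+(\Xi(X)-H\sqrt M)_+.$$
By (20), the last term is at most $\sqrt M(T_1^2/H+T_2)$. Exchangeability therefore gives
$$\|f_k+F(X_1)-\beta\phi_X(X_1)\|\lesssim\rho^2+\omega_k.\tag{22}$$
Together with (20) for $\Psi$, this proves the first part of (21).

For the second part we bound a conditional drift by an entropy, as in [Lacker, 2023]. Let $m=\lfloor M/2\rfloor$, let $Y_*=(Y_2,\dots,Y_{m+1})$, and let $\phi_*$ be the Stein field of these $m$ particles. Then $\mathbb E\phi_*(x)=\phi_{\nu_k}(x)$, and
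$$\mathbb E[\phi_X(X_1)|Y_1]=-\frac{F(X_1)}M+\Big(1-\frac1M\Big)\mathbb E[\phi_*(X_1)|Y_1].$$
Lemma 1 with $N=m$ shows that $\beta\sqrt M\sup|\phi_*|$ is admissible, so (20) applies to it. Also, $\|F(X_1)\|\lesssim\sqrt d+\omega_k$ by (17) and (18). After multiplication by $\beta$, the terms with a factor $1/M$ are thus $\lesssim\rho^2+\omega_k$. By (22), it remains to prove
$$\beta\big\|\mathbb E[\phi_*(X_1)|Y_1]-\phi_{\nu_k}(X_1)\big\|\lesssim\rho^2+\omega_k.\tag{23}$$

If $k\eta<1$, then $\omega_k\gtrsim1$ and (20) suffices. Suppose that $k\eta\ge1$. The chain-rule increments
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_j|Y_1,\dots,Y_{j-1})\,\big|\,\pi\big)$$
are nonnegative and sum to $\mathrm{KL}(\mathrm{Law}\,y_k)$. By exchangeability they are nondecreasing in $j$. The increment with $j=m+1$ dominates the mutual information $\mathcal I$ between $Y_1$ and $Y_*$. Hence (19) gives
$$\mathcal I\le\frac{\mathrm{KL}(\mathrm{Law}\,y_k)}{M-m}\lesssim\rho^2+\omega_k^2.$$

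Replace $T_1,T_2$ in (20) by their conditional expectations given $Y_*$. This does not increase their norms. Split $\beta\phi_*=\phi^{(1)}+\phi^{(2)}$ in the proportion $T_1:T_2$. Both fields are functions of $Y_*$, and $\sup|\phi^{(i)}|\le T_i$.

The field $\phi^{(2)}$ contributes at most $2\|T_2\|$ to (23). For $\phi^{(1)}$, fix a state $z=(x,v)$, and apply (F2) to $\phi^{(1)}(x)$ with the laws $\mathrm{Law}(Y_*|Y_1=z)$ and $\mathrm{Law}(Y_*)$. After averaging over $z$, its contribution is at most $C\rho\sqrt{\mathcal I}\lesssim\rho^2+\omega_k$. This proves (23), and hence (21).

**Step 4: independent copies.** Define a Markov chain on $\mathbb R^{2d}$ with $z'_0\sim\nu_{\rm in}$. Given $z'_k$, draw $(f',\zeta')$ from the conditional law of $(f_k,\zeta^\circ_{1,k})$ given $y_{1,k}=z_k'$. Draw an independent $\epsilon\sim\mathcal N(0,\Sigma)$, and set
$$z'_{k+1}=Sz'_k+J(f'+\zeta')+\epsilon.$$
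By (18) and induction, $\mathrm{Law}\,z_k'=\mathrm{Law}\,y_{1,k}$.

In case (b), $y_{1,k}$ is determined before the batch $B_k$ is drawn. So $\zeta'$ is conditionally centered, with conditional fourth moment $\lesssim\sigma_B^4$. The definitions of $J$ and $\Sigma$ give $J^T\Sigma^{-1}J\le\eta/2$ by Cauchy–Schwarz, and $\|\Sigma\|_{\rm op}\lesssim\eta$. Apply (F3) conditionally to $\Sigma^{-1/2}J\zeta'$. On an enlarged space, we obtain
$$J\zeta'+\epsilon=\epsilon'+\sqrt\eta\,m',\qquad\|m'\|\lesssim s^2,$$
where $\epsilon'\sim\mathcal N(0,\Sigma)$ is independent of the past. Taking conditional expectations shows that $m'$ is conditionally centered. In case (a), put $\epsilon'=\epsilon$ and $m'=0$.

Take $N$ independent copies of this construction, with states $z_i'$ and positions $x'=(x_i')$ at step $k$. Together they satisfy the recursion of Theorem 2, with blocks
$$p_{i,k}=\eta^{-1}J\big(\bar f_k(z'_i)-a_i(x')\big),\qquad m_{i,k}=\eta^{-1/2}J\big(f'_i-\bar f_k(z'_i)\big)+m_i'.$$
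The positions are i.i.d. with law $\nu_k$. A variance computation gives
$$\beta\big\|\big(\phi_{\nu_k}(x_i')-\phi_{x'}(x_i')\big)_i\big\|\lesssim1+\|F(x'_1)\|\lesssim D+s.$$
By (21) and $\sqrt\eta\,\rho\le\eta+\rho^2$, it follows that
$$\|p_k\|+\|m_k\|\lesssim\sqrt N(\rho^2+\omega_k)+D+s.$$
Theorem 2 and the tensorization of $W_2$ now yield
$$\sqrt N\,W_2(\mathrm{Law}\,y_{1,k},\pi)\lesssim\sqrt N(\rho^2+\omega_k)+D+s.$$
Divide by $\sqrt N$ and let $N\to\infty$. Finally, $\|z_{1,k}-y_{1,k}\|\lesssim\omega_k$ by (18) and exchangeability. Therefore $W_2(\mu_{k\eta},p^*)\lesssim\rho^2+\omega_k$, which is (5) in case (a) and (6) in case (b). ∎
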